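\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Proximal basin hopping: optimal and dimension-free sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

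\begin{document}
\maketitle

\begin{abstract}
Proximal Basin Hopping (PBH) is known to reach the global minimizer with high probability when its sample size $N$ is large enough. How large has remained open, and the estimates obtained by aiming at a ball around the minimizer are exponential in the dimension $d$. We show that the role of $d$ can be taken by the Lipschitz constant $L_1$ of the Hessian in \textit{nuclear norm}. With gradient descent as its local solver and a nondegenerate minimizer, the original algorithm succeeds with a sample size that does not involve $d$. With a new randomized local solver, it converges \textit{almost surely for every $N\geq1$}, and $e^{O(1+\kappa)}$ samples suffice. Here $\kappa=L_1D^3/\mu$, $D$ is the radius of the initial sublevel set and $\mu$ is the gap between the global and the other local minima. For $\kappa$ above a universal constant, we prove that the minimax number of queries over all algorithms is $\exp(\Theta(d\log(1+\kappa/d)))$, and that PBH attains it. In particular, a Hessian that is Lipschitz in Frobenius norm lowers the cost of global optimization from $e^{\Theta(d)}$ to $e^{\Theta(\sqrt d)}$.
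\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
\text{find } x_\ast\in\RR^d \text{ such that } f(x_\ast)=f_{\min}:=\min_{x\in\RR^d}f(x),
\end{equation}
for a non-convex function $f$. Lauga, Molinari and Vaiter \citep{lauga} introduced Proximal Basin Hopping to solve it, combining basin hopping \citep{wales} with the zeroth-order proximal operator \citep{osher}. An iteration draws $N$ Gaussian points around the current iterate, runs a local solver from each, and runs it once more from the Gibbs barycenter of the outputs. Their main theorem \citep[Theorem 4]{lauga} states that the iterates converge to $x_\ast$ with high probability if $N$ is sufficiently large. The threshold on $N$ is unspecified and depends on the trajectory, and the solver must be exact.

The natural way to quantify $N$ is to ask that a sample fall in a ball contained in the basin of $x_\ast$ \citep[App.~B]{lauga}. This costs $e^{\Omega(d)}$ samples. Recent analyses of related schemes either face the same dependence or target stationary points \citep{fornasier,naldi}, and on the usual smoothness classes no algorithm can avoid it \citep{nemirovski,novak,ma}. We show that it disappears when the variation of the Hessian is measured in a stronger norm. The Hessian itself may have $d$ large eigenvalues, and $f$ need not be separable or close to convex.

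\paragraph{Contributions.} Our analysis rests on a Taylor estimate for Gaussian perturbations (Lemma \ref{lm:taylor}). If the Hessian is $L_1$-Lipschitz in nuclear norm and $W\sim\cN(0,\sigma^2\Id)$, then
\begin{equation}\label{eq:key}
\EE\Vert\nabla f(z+W)-\nabla f(z)-\nabla^2f(z)W\Vert^2\leq 6L_1^2\sigma^4 .
\end{equation}
The perturbation has length about $\sigma\sqrt d$, yet $d$ is absent from the bound. A local solver can therefore remove a Gaussian perturbation far longer than the radius on which $f$ is guaranteed to be convex. Samples of large variance are then useful, and such samples do not need to be centered accurately.

\paragraph{Summary of theoretical results.}
\begin{enumerate}
\item General solver (Theorem \ref{th:general}): without any smoothness, the failure probability of PBH is at most $e^{-cN}$ for an explicit, path-independent $c$. The solver may have a fixed inexactness.
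\item Gradient descent (Theorem \ref{th:gd}): if $\nabla^2f(x_\ast)\succeq\lambda\Id$, the unmodified algorithm succeeds with $N=\exp(O(1+L_1L_\infty D^2/\lambda^2))$, where $L_\infty\leq L_1$ is the usual Lipschitz constant of the Hessian.
\item Proximal Newton hops (Theorem \ref{th:main}, our main result): with a new solver and no nondegeneracy, PBH converges almost surely for every $N$, at a geometric rate that does not involve $d$. Moreover $N=\exp(O(1+d\log(1+\kappa/d)))\leq e^{O(1+\kappa)}$ samples suffice in a single iteration.
\item Optimality (Theorem \ref{th:lower}): no algorithm improves this exponent by more than a constant factor, even if a complete local minimization counts as one query.
\end{enumerate}

\section{Assumptions on $f$ and on the local solver}
Balls $\BB(x,r)$ are closed, $Z$ is a standard Gaussian vector, and $\Vert A\Vert_q$ is the Schatten $q$-norm of a matrix. Thus $q=1,2,\infty$ give the nuclear, Frobenius and operator norms.

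\begin{assumption}\label{ass:f}
The function $f:\RR^d\to\RR$ is continuous, has a unique global minimizer $x_\ast$, and satisfies $f(z)\geq C_1\Vert z\Vert^\alpha-C_2$ for some $C_1,C_2,\alpha>0$.
\end{assumption}
Given the starting point $x_0$, we fix $D>0$ such that $\{f\leq f(x_0)\}\subset\BB(x_\ast,D)$. The local solver $T$ is measurable. It may be randomized, with fresh randomness at each call.

\begin{assumption}\label{ass:T}
There are $r>0$ and $\varepsilon\in[0,\nu/2]$, where $\nu:=\min\{f(z)-f_{\min}:\Vert z-x_\ast\Vert\geq r/2\}>0$, such that $T$ maps $\BB(x_\ast,r)$ into $\cG:=\{f\leq f_{\min}+\varepsilon\}$.
\end{assumption}
For an exact solver, $\varepsilon=0$ and $\cG=\{x_\ast\}$. The assumption then says that the basin of $x_\ast$ contains a ball, which is also used in the proof of \citep[Theorem 4]{lauga}. We require neither continuity of $T$ nor regularity of the basins.

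Our dimension-free results need smoothness.
\begin{assumption}\label{ass:smooth}
The function $f$ is $C^2$, and there are $0<L_\infty\leq L_1$ such that, for $q\in\{1,\infty\}$,
\begin{equation}\label{eq:Lq}
(\forall x,y\in\RR^d)\qquad\Vert\nabla^2f(x)-\nabla^2f(y)\Vert_q\leq L_q\Vert x-y\Vert .
\end{equation}
\end{assumption}
If \eqref{eq:Lq} holds for some $q\in[1,\infty]$, one may take $L_1=d^{1-1/q}L_q$. Every function with a Lipschitz Hessian is therefore covered. Adding a quadratic to $f$ does not change these constants.

The last assumption expresses the gap condition of \citep{lauga}.
\begin{assumption}\label{ass:gap}
There is $\mu>0$ such that $\{f\leq f_{\min}+\mu\}$ contains $\BB(x_\ast,r)$ and is mapped into $\cG$ by $T$. Under Assumption \ref{ass:smooth} we set $\kappa:=L_1D^3/\mu$.
\end{assumption}
It holds with $\varepsilon=0$ and $r$ small if $T$ is a descent method that returns local minimizers and all the other local minima exceed $f_{\min}+\mu$.

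\section{Method and guarantees}\label{sec:method}
Algorithm \ref{alg:pbh} is \citep[Algorithm 2]{lauga} with a constant sample size. Only the local solver changes from one subsection to the next. The proofs are in App.~\ref{app:proofs}.

\begin{algorithm}[H]
\caption{Proximal basin hopping \citep{lauga}}\label{alg:pbh}
\begin{algorithmic}[1]
\Require $x_0\in\RR^d$, $1<\eta_1<\eta_2$, $\gamma_0,\delta_0>0$, $N\geq1$, a solver $T$
\For{$k=0,1,\ldots$}
\State draw $y_1,\ldots,y_N\sim\cN(x_k,\gamma_k\delta_k\Id)$ independently and set $z_i\gets T(y_i)$
\State $m_k\gets\sum_iz_ie^{-f(z_i)/\delta_k}\big/\sum_ie^{-f(z_i)/\delta_k}$, \quad $x_+\gets T(m_k)$
\State $x_{k+1}\gets x_+$ if $f(x_+)\leq f(x_k)$, and $x_{k+1}\gets x_k$ otherwise
\State $\gamma_{k+1}\gets\gamma_k$ if $f(x_+)<f(x_k)$, and $\gamma_{k+1}\gets\eta_1\gamma_k$ otherwise
\State $\delta_{k+1}\gets\delta_k/\eta_2$
\EndFor
\end{algorithmic}
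\end{algorithm}
The values $f(x_k)$ never increase. Hence the iterates stay in $\BB(x_\ast,D)$, and they never leave $\cG$ once they are in it.

\subsection{Proximal basin hopping with a general inexact solver.}
The barycenter does not have to approximate its expectation. It only has to land in $\BB(x_\ast,r)$. For $p\in(0,1]$, define
\[
R:=\max\Big\{r,\ \sup_z\Vert z-x_\ast\Vert e^{-(f(z)-f_{\min})/\nu}\Big\}<\infty,\qquad
\bar\delta(p):=\frac{\nu}{2\log(4eR/(rp))}.
\]
\begin{lemma}\label{lm:step}
Suppose that Assumptions \ref{ass:f} and \ref{ass:T} hold, and condition on the first $k$ iterations. If $\PP(T(y_1)\in\cG)\geq p$ and $\delta_k\leq\bar\delta(p)$, then $\PP(x_{k+1}\notin\cG)\leq e^{-Np/8}$.
\end{lemma}

Let $J\leq\infty$ be a deterministic bound on the number of strict decreases of $f(x_k)$. It is finite if $T$ always returns a local minimizer and there are finitely many local minimum values below $f(x_0)$.

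\begin{theorem}{\textbf{Explicit convergence of PBH.}}\label{th:general}
Suppose that Assumptions \ref{ass:f} and \ref{ass:T} hold. Let $K\geq0$ be an integer with
\[
\gamma_0\eta_1^{(K-J)_+}\geq\frac{2D^2}{\nu},\qquad \delta_K\leq\frac{\nu}{4\log(8eR/r)},\qquad\gamma_0\delta_0\Big(\frac{\eta_1}{\eta_2}\Big)^K\leq\frac{r^2}{2d}.
\]
Such a $K$ exists if $J<\infty$ or $\gamma_0\geq2D^2/\nu$. Then, for every $N\geq1$,
\[
\PP(x_k\in\cG\text{ for all }k>K)\geq1-\exp\Big(-\frac N{16}\,e^{-\nu/(4\delta_K)}\Big).
\]
\end{theorem}
The inexactness $\varepsilon$ stays fixed while $\delta_k\to0$. The condition $\varepsilon/\delta\to0$ discussed in \citep[Section 3.3]{lauga} is thus not needed to reach accuracy $\varepsilon$.

\begin{remark}\label{rk:stuck}
The decay $e^{-cN}$ cannot be improved in this generality. Suppose that $T$ equals $x_0\notin\cG$ on a ball $\BB(x_0,r')$. The algorithm never moves if all its samples fall in this ball. This event has probability $\prod_k(1-\pi_k)^N$, where $\pi_k=\PP(\gamma_0\delta_0(\eta_1/\eta_2)^k\Vert Z\Vert^2>r'^2)<1$ decays doubly exponentially in $k$. The product equals $e^{-c'N}$ with $c'<\infty$. It remains positive if $N$ grows geometrically with $k$, so the convergence in \citep[Theorem 3]{lauga} cannot be almost sure in general.
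\end{remark}

\subsection{Proximal basin hopping with gradient descent.}
Theorem \ref{th:general} aims at a ball, which forces a variance of order $r^2/d$. The basin of gradient descent tolerates much more.

\begin{proposition}\label{prop:basin}
There is a universal $c_0\in(0,1]$ with the following property. Suppose that Assumption \ref{ass:smooth} holds, that $\nabla f(z)=0$ and that $\lambda\Id\preceq\nabla^2f(z)\preceq h^{-1}\Id$ with $\lambda,h>0$. Set
\[
r:=\frac{\lambda}{L_\infty},\qquad\sigma_\ast^2:=\frac{c_0\lambda^2}{L_1L_\infty},\qquad\theta:=1-\frac{h\lambda}2,
\]
and let $u_{t+1}=u_t-h\nabla f(u_t)$. The inequalities $\Vert u_t-z\Vert\leq3\sqrt d\,r\theta^t$, $t\geq0$, hold if $u_0\in\BB(z,r)$. They hold simultaneously with probability at least $1/2$ if $u_0\sim\cN(z,\sigma^2\Id)$ with $\sigma\leq\sigma_\ast$.
\end{proposition}

\begin{theorem}{\textbf{Dimension-free sample size with gradient descent.}}\label{th:gd}
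Suppose that Assumptions \ref{ass:f} and \ref{ass:smooth} hold and that $\lambda\Id\preceq\nabla^2f(x_\ast)\preceq h^{-1}\Id$ with $\lambda>0$. Take $r,\sigma_\ast$ from Proposition \ref{prop:basin} and $\varepsilon\in(0,\nu/2]$. Let $T$ consist of
\[
n\geq\frac2{h\lambda}\log\Big(3\sqrt d\,\max\{1,r/\sqrt{h\varepsilon}\}\Big)
\]
gradient steps of size $h$. Set
\[
p:=\frac14\exp\Big(-\frac{\eta_2L_1L_\infty D^2}{c_0\lambda^2}\Big),\qquad K:=\Big\lceil\frac{\log(\gamma_0\delta_0/\sigma_\ast^2)}{\log(\eta_2/\eta_1)}\Big\rceil .
\]
If $\delta_0\leq\bar\delta(p)$ and $\gamma_0\delta_0\geq\sigma_\ast^2$, then $\PP(x_k\in\cG\text{ for all }k>K)\geq1-e^{-Np/8}$. The same holds with $\cG=\{x_\ast\}$ if $T(y)$ is the limit of gradient descent from $y$ when it exists, and $y$ otherwise.
\end{theorem}
Hence $N\geq8p^{-1}\log(1/\zeta)$ gives confidence $1-\zeta$ in every dimension. The scale $\sigma_\ast$ need not be known exactly, because the variance $\gamma_k\delta_k$ sweeps through it.

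\subsection{Proximal basin hopping with proximal Newton hops.}
Gradient descent is trapped by barriers, which is why $\lambda$ and $L_\infty$ enter Theorem \ref{th:gd}. We remove both with a solver that itself hops, on a sequence of shrinking scales. Each hop adds a proximal term, perturbs the current point and takes one Newton-type step. For a symmetric matrix we write $A=A_+-A_-$ for the decomposition into positive and negative parts.

\begin{algorithm}[H]
\caption{Proximal Newton hops}\label{alg:hops}
\begin{algorithmic}[1]
\Require $v_0\in\RR^d$, $\rho,\mu,L_1>0$
\State $\omega\gets\mu/\rho^2$, \quad $g_0\gets f$, \quad $M\gets$ the least integer $M\geq1$ with $8^{M-1}\geq2L_1\rho^3/\mu$
\For{$j=0,\ldots,M-1$}
\State $\rho_j\gets2^{-j}\rho$, \quad $g_{j+1}\gets g_j+\frac\omega2\Vert\cdot-v_j\Vert^2$, \quad $B_j\gets(\nabla^2g_j(v_j))_++\omega\Id$
\State draw $y\sim\cN\big(v_j,\frac{\omega\rho_j}{25L_1}\Id\big)$ and set $v_{j+1}\gets y-B_j^{-1}\nabla g_{j+1}(y)$
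\EndFor
\State \Return $v_M$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:hops}
Suppose that Assumption \ref{ass:smooth} holds and that $f$ has a global minimizer in $\BB(v_0,\rho)$. For every $\mu>0$, Algorithm \ref{alg:hops} satisfies
\[
\PP\big(f(v_M)<f_{\min}+\mu\big)\geq\tfrac1{16}\exp\big(-55L_1\rho^3/\mu\big).
\]
\end{proposition}
This statement needs no uniqueness, gap or growth condition. It is a dimension-free guarantee for global minimization to any accuracy $\mu$.

Given a solver $T$, let $T_\rho(y)$ run Algorithm \ref{alg:hops} from $v_0=y$ and then apply $T$ to whichever of $y$ and $v_M$ has the lower value. It makes one call to $T$ and $M=O(\log(2+L_1\rho^3/\mu))$ evaluations of the gradient and Hessian.

\begin{theorem}{\textbf{Almost sure convergence of PBH with an optimal sample size.}}\label{th:main}
Suppose that Assumptions \ref{ass:f}--\ref{ass:gap} hold, and run Algorithm \ref{alg:pbh} with the solver $T_\rho$.
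\begin{enumerate}
\item[(a)] Let $\rho=1.1D$ and $p=e^{-74\kappa}/32$. For arbitrary $N,\gamma_0,\delta_0$ and $1<\eta_1<\eta_2$, let $K\geq0$ be the least integer with $\gamma_0\delta_0(\eta_1/\eta_2)^K\leq D^2/(200d)$ and $\delta_K\leq\bar\delta(p)$. Then
\[
(\forall k\geq0)\qquad\PP(x_{K+k}\notin\cG)\leq e^{-Npk/8}.
\]
In particular, if $T$ is exact, then almost surely $x_k=x_\ast$ after finitely many iterations.
\item[(b)] Suppose that $\kappa\geq d$. Let $\rho=D(d/\kappa)^{1/3}$ and $p=e^{-58d}(d/\kappa)^{d/3}/16$. If $\gamma_0\delta_0=D^2/d$ and $\delta_0\leq\bar\delta(p)$, then $\PP(x_1\notin\cG)\leq e^{-Np/8}$.
\end{enumerate}
Consequently, with suitable $\rho,\gamma_0,\delta_0$, one iteration reaches $\cG$ with probability at least $1-\zeta$ as soon as
\[
N\geq\exp\big(C+Cd\log(1+\kappa/d)\big)\log(1/\zeta),
\]
where $C$ is a universal constant. The exponent is at most $C(1+\kappa)$ in every dimension.
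\end{theorem}

\subsection{Optimality of the sample size.}
We now allow any adaptive randomized algorithm. A \textit{query} at $y$ returns $f(y)$, the derivatives of $f$ at $y$, and the entire trajectory from $y$ of the gradient flow or of gradient descent. Let $\mathcal F(d,L_1,D,\mu)$ be the class of functions that satisfy Assumptions \ref{ass:f} and \ref{ass:smooth}, have $\{f\leq f(0)\}\subset\BB(x_\ast,D)$, and have no critical point other than $x_\ast$ in $\{f\leq f_{\min}+\mu\}$. On this class the gradient flow satisfies Assumption \ref{ass:gap} with $\varepsilon=0$.

\begin{theorem}{\textbf{Lower bound for all algorithms.}}\label{th:lower}
Let $d\geq2$, $C_\ast:=27\cdot6144$ and $m:=\kappa/C_\ast\geq1$. For every algorithm making $n$ queries there is $f\in\mathcal F(d,L_1,D,\mu)$, with only two local minimizers, such that its output $\widehat x$ satisfies
\[
\PP\big(f(\widehat x)\leq f_{\min}+\mu\big)\leq(n+1)\Big(1+\frac md\Big)^{-(d-1)/3}.
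\]
Moreover $\nabla^2f(x_\ast)\succeq9\mu D^{-2}\Id$. If $m\leq d$, then \eqref{eq:Lq} holds for every $q\in[1,\infty]$ with $L_q=C_\ast\mu D^{-3}\max\{1,md^{1/q-1}\}$.
\end{theorem}
For $m\leq d$, these instances have $L_1L_\infty D^2/\lambda^2=C_\ast\kappa/81$ and require about $e^{m/9}$ queries or more. The dependence on $L_1$ of the exponent in Theorem \ref{th:gd} is therefore optimal too.

\begin{corollary}\label{cor:minimax}
Let $n^\ast$ be the least number of queries with which some algorithm finds $x_\ast$ with probability at least $1/2$ on every function of a given class.
\begin{enumerate}
\item[(a)] On $\mathcal F(d,L_1,D,\mu)$, for $d\geq2$ and $\kappa$ above a universal constant, $\log n^\ast$ is equal to $d\log(1+\kappa/d)$ up to universal factors.
\item[(b)] Replace Assumption \ref{ass:smooth} in this class by \eqref{eq:Lq} for one $q\in(1,\infty]$, and fix $L_qD^3/\mu\geq C_\ast$. Then $\log n^\ast=\Theta(d^{1-1/q})$ as $d\to\infty$.
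\end{enumerate}
\end{corollary}
On the Schatten scale, the curse of dimensionality thus occurs only at the endpoint $q=\infty$.

\section{Examples}
\textit{Non-convex empirical risks.} Let $f(x)=Q(x)+\frac1n\sum_{i\leq n}\phi_i(\langle a_i,x\rangle)$, with $Q$ any quadratic, $\Vert a_i\Vert\leq1$ and $|\phi_i'''|\leq1$. Each $a_ia_i^\top$ has nuclear norm at most $1$, so $L_1\leq1$ for all $n$ and $d$.

\textit{Griewank function.} Here $f(x)=1+\Vert x\Vert^2/4000-\prod_i\cos(x_i/\sqrt i)$. The product equals $\EE\cos\langle\xi,x\rangle$, where $\xi_i=\pm1/\sqrt i$ with independent uniform signs. Hence $L_1\leq\sup_{\Vert v\Vert=1}\EE\big[|\langle\xi,v\rangle|\Vert\xi\Vert^2\big]\leq1+\log d$. For fixed $D$ and accuracy $\mu$, Proposition \ref{prop:hops} gives a cost polynomial in $d$.

\textit{Rastrigin function.} Here $f(x)=\Vert x\Vert^2+10\sum_i(1-\cos2\pi x_i)$. One may take $L_\infty=80\pi^3$, $L_1=80\pi^3\sqrt d$, $\lambda=2+40\pi^2$ and $D^2=f(x_0)$. Theorem \ref{th:gd} gives $N=\exp(O(1+\sqrt d\,f(x_0)))$, also after any rotation of the variables.

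\section{Conclusion and limitations}
\paragraph{Conclusion.} The sample size of PBH is governed by the variation of the Hessian in nuclear norm. With proximal Newton hops, PBH converges almost surely for every sample size, and its exponent is minimax optimal up to a constant factor in every dimension.

\paragraph{Limitations.} The constants are far too large to guide practice, and we report no experiments. The dimension-free bounds count samples and queries, each of which still costs arithmetic polynomial in $d$. Assumption \ref{ass:smooth} is global and excludes the Lennard--Jones energy. Theorem \ref{th:main} changes the local solver, which now needs Hessians and bounds on $D$, $\mu$ and $L_1$. Theorem \ref{th:gd} keeps the original solver, but we show its exponent to be sharp only when $L_\infty D/\lambda$ is a large constant. Finally, we work at low temperature, so our results do not show that the barycenter is better than the best sample.

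\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \textit{NeurIPS}, 2018.
\bibitem{borwein} J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \textit{Trans. Amer. Math. Soc.} 303, 1987.
\bibitem{cartis} C. Cartis and A. Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673, 2020.
\bibitem{chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields} 143, 2009.
\bibitem{diaconis} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \textit{Ann. Appl. Probab.} 28, 2018.
\bibitem{chen} Y. Chen and K. Gatmiry. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, 2023.
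\bibitem{fornasier} M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.
\bibitem{haagerup} U. Haagerup. The Grothendieck inequality for bilinear forms on $C^\ast$-algebras. \textit{Adv. Math.} 56, 1985.
\bibitem{krieg} D. Krieg. Algorithms and complexity for some multivariate problems. arXiv:1905.01166, 2019.
\bibitem{latala} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \textit{Ann. Probab.} 34, 2006.
\bibitem{lauga} G. Lauga, C. Molinari and S. Vaiter. Proximal basin hopping: global optimization with guarantees. arXiv:2605.18364, 2026.
\bibitem{ma} Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion and M. I. Jordan. Sampling can be faster than optimization. \textit{PNAS} 116, 2019.
\bibitem{naldi} E. Naldi, H. Labarri\`ere, C. Molinari and S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929, 2026.
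\bibitem{nemirovski} A. Nemirovski and D. Yudin. \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{novak} E. Novak. \textit{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Math. 1349, 1988.
\bibitem{osher} S. Osher, H. Heaton and S. Wu Fung. A Hamilton--Jacobi-based proximal operator. \textit{PNAS} 120, 2023.
\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{pisier86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In Lecture Notes in Math. 1206, 1986.
\bibitem{pisier12} G. Pisier. Grothendieck's theorem, past and present. \textit{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{solis} F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. \textit{Math. Oper. Res.} 6, 1981.
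\bibitem{wales} D. J. Wales and J. P. K. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. \textit{J. Phys. Chem. A} 101, 1997.
\bibitem{zhang} M. Zhang, F. Han, Y. T. Chow, S. Osher and H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. arXiv:2412.11485, 2024.
\end{thebibliography}

\appendix
\section{Related works}
\paragraph{Basin hopping and zeroth-order proximal methods.} The closest work is \citep{lauga}, from which we take the algorithm and the gap condition. Without a local solver, the iteration is the zeroth-order proximal method of \citep{osher,zhang}, also called consensus hopping. Fornasier et al.\ \citep{fornasier} prove global convergence of its mean-field version and pass to finitely many particles, with constants that in general suffer from the curse of dimensionality. Naldi et al.\ \citep{naldi} prove almost sure convergence to stationary points of a smoothed objective, using growing batches. Deducing almost sure convergence from a uniform success probability is classical \citep{solis}. The content of Theorem \ref{th:main} is the size of that probability.

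\paragraph{Complexity of global optimization.} Bounds exponential in $d$ on standard smoothness classes are found in \citep{nemirovski,novak,krieg,ma}. Our lower bound uses their device of a hidden bump, here stretched in $d-1$ directions. For $\kappa\gg d$ we recover the classical exponent $d/3$ of three times differentiable functions, so the new regime is $\kappa\ll d$. Dimension reduction is possible when $f$ varies only along a small subspace \citep{cartis}, which we do not assume. Bounds on the trace of the Hessian itself appear in the complexity of zeroth-order methods \citep{peng}. That quantity is at least $\lambda d$ in Theorem \ref{th:gd}. Condition \eqref{eq:Lq} with $q=2$ is used in sampling \citep{chen}. We know of no earlier complexity bound for global optimization that exploits \eqref{eq:Lq} with $q<\infty$.

\paragraph{Borrowed techniques.} Accumulating proximal terms, as Algorithm \ref{alg:hops} does, follows the Borwein--Preiss principle \citep{borwein} and recursive regularization \citep{allenzhu}. Measuring a sample size by a relative entropy is in the spirit of \citep{diaconis}. Lemma \ref{lm:taylor} iterates the Poincar\'e inequality, in the spirit of \citep{chatterjee}, and uses the Maurey--Pisier rotation argument \citep{pisier86}.

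\section{Preliminary results}
\subsection{Change of measure}
\begin{lemma}\label{lm:kl}
If $\mathsf P,\mathsf Q$ are probability measures and $\mathsf Q(A)\geq1/2$, then $\mathsf P(A)\geq\frac14e^{-2\KL(\mathsf Q\Vert\mathsf P)}$.
\end{lemma}
\begin{proof}
Apply the data processing inequality to $\mathbf 1_A$ and bound the binary entropy by $\log2$. This gives $\KL(\mathsf Q\Vert\mathsf P)\geq\mathsf Q(A)\log(1/\mathsf P(A))-\log2$.
\end{proof}
We will combine it with the formula
\begin{equation}\label{eq:kl}
\KL\big(\cN(z,s^2\Lambda)\,\Vert\,\cN(v,s^2\Id)\big)=\frac{\Vert z-v\Vert^2}{2s^2}+\frac12\tr(\Lambda-\Id-\log\Lambda).
\end{equation}

\subsection{Symmetric tensors}
For a real symmetric tensor $\Theta$ of order three, let $\Theta[v]$ be the matrix $(\sum_i\Theta_{ijk}v_i)_{jk}$, and let $\Vert\Theta\Vert_{\HS}^2=\sum_{ijk}\Theta_{ijk}^2$. We use two published results.

\begin{fact}[Noncommutative little Grothendieck inequality \citep{haagerup}, see also \citep{pisier12}]\label{fact:gt}
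Let $U$ be a linear map from the complex $d\times d$ matrices, with the operator norm, to a Hilbert space. There are positive semidefinite matrices $P_1,P_2$ of trace one such that $\Vert UX\Vert^2\leq\Vert U\Vert^2\big(\tr(P_1X^\ast X)+\tr(P_2XX^\ast)\big)$ for all $X$.
\end{fact}

\begin{fact}[{\citep[Theorem 2]{latala}}, for symmetric tensors of order three]\label{fact:latala}
There is a universal $C$ such that, for all $t\geq2$,
\[
\EE\Vert\Theta[Z]\Vert_\infty\leq C\Big(t^{-1/2}\Vert\Theta\Vert_{\HS}+\max_{\Vert v\Vert=1}\Vert\Theta[v]\Vert_2+t^{1/2}\max_{\Vert v\Vert=1}\Vert\Theta[v]\Vert_\infty\Big).
\]
\end{fact}

Summing over the slices of $\Theta$ would lose a factor $\sqrt d$ in the first bound below. Symmetry avoids this loss.

\begin{lemma}\label{lm:tensor}
Suppose that $\Vert\Theta[v]\Vert_q\leq L_q\Vert v\Vert$ for $q\in\{1,\infty\}$ and all $v\in\RR^d$, where $0<L_\infty\leq L_1$. Then $\Vert\Theta\Vert_{\HS}\leq2L_1$, and $\EE\Vert\Theta[Z]\Vert_\infty\leq C\sqrt{L_1L_\infty}$ with $C$ universal.
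\end{lemma}
\begin{proof}
Define $U$ by $(UX)_i=\sum_{jk}\Theta_{ijk}X_{jk}$. For a complex unit vector $v$, splitting into real and imaginary parts gives $\Vert\Theta[v]\Vert_1\leq\sqrt2L_1$. By duality, $\Vert U\Vert\leq\sqrt2L_1$.

Take $P_1,P_2$ from Fact \ref{fact:gt} and let $P=\mathrm{Re}(P_1+P_2)/2$. This matrix is real, positive semidefinite and of trace one. For real symmetric $X$ we obtain $\Vert UX\Vert^2\leq4L_1^2\tr(PX^2)$. Work in an orthonormal eigenbasis of $P$, which affects neither the symmetry of $\Theta$ nor its norms. Let $w_j>0$ be the eigenvalues of $P+\epsilon\Id$, with $\epsilon>0$. Then
\[
\Vert UX\Vert^2\leq2L_1^2\sum_{jk}(w_j+w_k)X_{jk}^2 .
\]
Fix $i$, take $X_{jk}=\Theta_{ijk}/(w_j+w_k)$ and set $s_i=\sum_{jk}\Theta_{ijk}^2/(w_j+w_k)$. Since $(UX)_i=s_i$, we get $s_i^2\leq2L_1^2s_i$, that is, $s_i\leq2L_1^2$. By the symmetry of $\Theta$,
\[
2L_1^2(1+d\epsilon)\geq\sum_iw_is_i=\frac13\sum_{ijk}\Theta_{ijk}^2\Big(\frac{w_i}{w_j+w_k}+\frac{w_j}{w_i+w_k}+\frac{w_k}{w_i+w_j}\Big)\geq\frac12\Vert\Theta\Vert_{\HS}^2 .
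\]
The last step is Nesbitt's inequality: the parenthesis is at least $3/2$. Letting $\epsilon\to0$ proves the first claim.

For the second, note that $\Vert\Theta[v]\Vert_2^2\leq\Vert\Theta[v]\Vert_1\Vert\Theta[v]\Vert_\infty$, and apply Fact \ref{fact:latala} with $t=2L_1/L_\infty$.
\end{proof}

\subsection{Taylor expansion under a Gaussian perturbation}
\begin{lemma}\label{lm:taylor}
Let $g$ satisfy Assumption \ref{ass:smooth}, let $z\in\RR^d$, and let $W\sim\cN(0,\Sigma)$ with $\Sigma\preceq\sigma^2\Id$. Then, for a universal $C_H$,
\begin{align}
\EE\Vert\nabla g(z+W)-\nabla g(z)-\nabla^2g(z)W\Vert^2&\leq6L_1^2\sigma^4,\label{eq:grad}\\
\EE\Vert\nabla^2g(z+W)-\nabla^2g(z)\Vert_\infty&\leq C_H\sqrt{L_1L_\infty}\,\sigma.\label{eq:hess}
\end{align}
\end{lemma}
\begin{proof}
Convolution with a smooth compactly supported density preserves \eqref{eq:Lq}. By Fatou's lemma, we may therefore assume that $g$ is smooth, with bounded derivatives of each order $\geq3$. Translating and subtracting a quadratic, we also assume $z=0$, $\nabla g(0)=0$ and $\nabla^2g(0)=0$. Lemma \ref{lm:tensor} applies to $\nabla^3g(x)$ at every $x$.

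Write $W=SZ$ with $S=\Sigma^{1/2}$, and set $b(x)=\nabla\tr(\Sigma\nabla^2g(x))$. By \eqref{eq:Lq} with $q=1$, we have $\Vert b(x)\Vert\leq L_1\sigma^2$. For smooth $\varphi$ with derivatives of polynomial growth, the heat equation reads
\[
\frac{d}{dt}\EE\varphi(x+\sqrt tW)=\frac12\EE\tr\big(\Sigma\nabla^2\varphi(x+\sqrt tW)\big).
\]
Applied to the coordinates of $\nabla g$, it shows that
\begin{equation}\label{eq:mean}
\Phi(x):=\EE\nabla g(x+W)-\nabla g(x)=\frac12\int_0^1\EE b(x+\sqrt tW)\,dt\quad\text{satisfies}\quad\Vert\Phi(x)\Vert\leq\frac{L_1\sigma^2}2 .
\end{equation}

\textit{Proof of \eqref{eq:grad}.} Let $A=\EE[\nabla^2g(W)]S$, and let $b'$ be the Jacobian of $b$. The heat equation for the entries of $\nabla^2g$, followed by Gaussian integration by parts, gives
\[
A=\frac12\int_0^1\EE\big[b'(\sqrt tW)\big]S\,dt=\int_0^1\frac1{2\sqrt t}\,\EE\big[b(\sqrt tSZ)Z^\top\big]\,dt .
\]
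The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality thus bounds the Frobenius norm of the last expectation by $L_1\sigma^2$, and $\Vert A\Vert_2\leq L_1\sigma^2$. Now apply the Gaussian Poincar\'e inequality to each coordinate of $\nabla g(SZ)$, and then to each entry of $\nabla^2g(SZ)S$:
\begin{align*}
\EE\Vert\nabla g(W)\Vert^2&\leq\Vert\Phi(0)\Vert^2+\EE\Vert\nabla^2g(W)S\Vert_2^2\\
&\leq\Vert\Phi(0)\Vert^2+\Vert A\Vert_2^2+\sigma^4\,\EE\Vert\nabla^3g(W)\Vert_{\HS}^2\leq\Big(\frac14+1+4\Big)L_1^2\sigma^4 .
\end{align*}

\textit{Proof of \eqref{eq:hess}.} The Jacobian $\Phi'$ is $2L_\infty$-Lipschitz in operator norm, and $\Phi'(0)=\EE\nabla^2g(W)$. For a unit vector $v$ and $t>0$, \eqref{eq:mean} gives
\[
t\Vert\Phi'(0)v\Vert\leq\Vert\Phi(tv)-\Phi(0)\Vert+L_\infty t^2\leq L_1\sigma^2+L_\infty t^2 .
\]
Optimizing in $t$ yields $\Vert\EE\nabla^2g(W)\Vert_\infty\leq2\sqrt{L_1L_\infty}\,\sigma$.

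Let $W'$ be an independent copy of $W$, and set $W_t=W\sin t+W'\cos t$. The pair $(W_t,\frac d{dt}W_t)$ has the law of $(W,W')$. Jensen's inequality and integration over $t\in[0,\pi/2]$ give
\[
\EE\Vert\nabla^2g(W)-\EE\nabla^2g(W)\Vert_\infty\leq\EE\Vert\nabla^2g(W)-\nabla^2g(W')\Vert_\infty\leq\frac\pi2\,\EE\Vert\nabla^3g(W)[W']\Vert_\infty .
\]
The vector $\sigma Z$ has the law of $W'$ plus an independent centered Gaussian vector. By Jensen's inequality again, the right-hand side is at most $\frac\pi2\sigma\sup_x\EE\Vert\nabla^3g(x)[Z]\Vert_\infty$. Lemma \ref{lm:tensor} concludes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:method}}\label{app:proofs}
\subsection{Proofs for a general solver}
\paragraph{Proof of Lemma \ref{lm:step}.}
\begin{proof}
Write $\delta=\delta_k$ and note that $\delta\leq\nu$. The $z_i$ are conditionally i.i.d. By the Chernoff bound, at least $Np/2$ of them lie in $\cG$, except with probability $e^{-Np/8}$. On this event the weights $w_i=e^{-(f(z_i)-f_{\min})/\delta}$ sum to at least $\frac{Np}2e^{-\nu/(2\delta)}$.

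If $\Vert z_i-x_\ast\Vert>r/2$, then $t:=f(z_i)-f_{\min}\geq\nu$, and so $w_i\Vert z_i-x_\ast\Vert\leq Re^{t/\nu-t/\delta}\leq Re^{1-\nu/\delta}$. Treating these indices separately from the others, we obtain
\[
\Vert m_k-x_\ast\Vert\leq\frac r2+\frac{2eR}p\,e^{-\nu/(2\delta)}\leq r .
\]
Thus $x_+\in\cG$. Since $f(x_{k+1})\leq f(x_+)$, also $x_{k+1}\in\cG$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:general}.}
\begin{proof}
Along every trajectory, $\gamma_K\geq2D^2/\nu$ and $s^2:=\gamma_K\delta_K\leq r^2/(2d)$. Markov's inequality gives $\PP(s\Vert Z\Vert\leq r)\geq1/2$. With $a=x_\ast-x_K$, and conditionally on the past, the symmetry of the ball gives
\[
\PP\big(x_K+sZ\in\BB(x_\ast,r)\big)=e^{-\Vert a\Vert^2/(2s^2)}\,\EE\big[\cosh(\langle a,Z\rangle/s)\mathbf 1_{\{s\Vert Z\Vert\leq r\}}\big]\geq\tfrac12e^{-\nu/(4\delta_K)}=:p .
\]
Moreover $2\delta_K\log(4eR/(rp))=2\delta_K\log(8eR/r)+\nu/2\leq\nu$, which means $\delta_K\leq\bar\delta(p)$. We conclude with Lemma \ref{lm:step}.
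\end{proof}

\subsection{Proofs for gradient descent}
\paragraph{Proof of Proposition \ref{prop:basin}.}
\begin{proof}
Take $z=0$ and write $H=\nabla^2f(0)$. We have $\Vert\Id-hH\Vert_\infty\leq1-h\lambda$ and $\theta\geq1/2$. If $\Vert u_t\Vert\leq r$, then $\Vert u_{t+1}\Vert\leq(1-h\lambda+hL_\infty r/2)\Vert u_t\Vert=\theta\Vert u_t\Vert$. This proves the first claim.

For the second, we compare $u_t$ with the linearized trajectory $W_t=(\Id-hH)^tu_0$. This is a centered Gaussian vector with covariance at most $\sigma^2(1-h\lambda)^{2t}\Id$. Set
\[
e_t=u_t-W_t,\qquad a_t=\Vert\nabla^2f(W_t)-H\Vert_\infty,\qquad b_t=\Vert\nabla f(W_t)-HW_t\Vert .
\]
Then $e_0=0$ and $e_{t+1}=e_t-h(\nabla f(W_t+e_t)-HW_t)$. Expanding $\nabla f$ at $W_t$ gives
\[
\Vert e_{t+1}\Vert\leq\Big(1-h\lambda+ha_t+\frac{hL_\infty}2\Vert e_t\Vert\Big)\Vert e_t\Vert+hb_t .
\]
Let $E_t=\theta^{-t}\Vert e_t\Vert$. It follows that
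\begin{equation}\label{eq:gronwall}
E_t\leq r\quad\Longrightarrow\quad E_{t+1}\leq(1+2ha_t)E_t+2h\theta^{-t}b_t .
\end{equation}
Define $A=2h\sum_ta_t$ and $B=2h\sum_t\theta^{-t}b_t$. Lemma \ref{lm:taylor} and the inequality $(1-h\lambda)^2/\theta\leq1-h\lambda$ yield
\[
\EE A\leq\frac{2C_H\sqrt{L_1L_\infty}\,\sigma}\lambda\leq2C_H\sqrt{c_0},\qquad\EE B\leq\frac{2\sqrt6L_1\sigma^2}\lambda\leq5c_0r .
\]
For $c_0$ small enough, Markov's inequality shows that $A\leq1$ and $B\leq r/3$ with probability at least $3/4$. On this event, induction with \eqref{eq:gronwall} gives $E_t\leq\exp(A)B\leq r$ for all $t$.

Finally $\sigma\leq r$, so $\Vert u_0\Vert\leq2r\sqrt d$ with probability at least $3/4$. On the intersection of the two events, $\Vert u_t\Vert\leq\Vert W_t\Vert+\Vert e_t\Vert\leq3\sqrt d\,r\theta^t$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:gd}.}
\begin{proof}
Suppose that a trajectory satisfies the inequalities of Proposition \ref{prop:basin} with $z=x_\ast$. Then it converges to $x_\ast$, and our choice of $n$ gives $\Vert u_n-x_\ast\Vert\leq\min\{r,\sqrt{h\varepsilon}\}$. Since $L_\infty r=\lambda\leq1/h$,
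\[
f(u_n)-f_{\min}\leq\Big(\frac1{2h}+\frac{L_\infty r}6\Big)\Vert u_n-x_\ast\Vert^2\leq\varepsilon .
\]
For both solvers, Assumption \ref{ass:T} therefore holds, and $T^{-1}(\cG)$ has measure at least $1/2$ under $\cN(x_\ast,s^2\Id)$ whenever $s\leq\sigma_\ast$.

Each iteration divides $\gamma_k\delta_k$ by $\eta_2$ or by $\eta_2/\eta_1$. Let $\tau$ be the first index with $s^2:=\gamma_\tau\delta_\tau\leq\sigma_\ast^2$. Then $\tau\leq K$ and $s^2\geq\sigma_\ast^2/\eta_2$. By Lemma \ref{lm:kl} and \eqref{eq:kl}, the measure of $T^{-1}(\cG)$ under $\cN(x_\tau,s^2\Id)$ is at least $\frac14e^{-D^2/s^2}\geq p$. The event $\{\tau=k\}$ is determined by the first $k$ iterations, so Lemma \ref{lm:step} applies on each such event.
\end{proof}

\subsection{Proofs for proximal Newton hops}
\paragraph{Proof of Proposition \ref{prop:hops}.}
\begin{proof}
Every $g_j$ satisfies Assumption \ref{ass:smooth} with the constants of $f$. Set $\kappa_j=L_1\rho_j/\omega=2^{-j}L_1\rho^3/\mu$. Let $\mathcal E_j$ be the event that $g_j$ has a global minimizer in $\BB(v_j,\rho_j)$. By hypothesis, $\mathcal E_0$ holds. We condition on the first $j$ hops, assume $\mathcal E_j$, and let $z'$ be such a minimizer.

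\textit{Step 1: the proximal point.} The function $g_{j+1}$ is coercive, so it has a global minimizer $z$. From $g_{j+1}(z)\leq g_{j+1}(z')$ and $g_j(z)\geq g_j(z')$ we obtain
\begin{equation}\label{eq:prox}
\Vert z-v_j\Vert\leq\rho_j,\qquad\min g_{j+1}\leq\min g_j+\omega\rho_j^2/2 .
\end{equation}

\textit{Step 2: the preconditioner is accurate in nuclear norm.} Let $A=\nabla^2g_j(v_j)$, and let $\Pi$ be the projector onto its negative eigenspaces. Since $\nabla^2g_j(z')\succeq0$,
\[
\Vert A_-\Vert_1=-\tr(\Pi A)\leq\tr\big(\Pi(\nabla^2g_j(z')-A)\big)\leq L_1\rho_j .
\]
Set $H=\nabla^2g_{j+1}(z)$. Then $\Delta:=B_j-H=A_-+A-\nabla^2g_j(z)$ satisfies $\Vert\Delta\Vert_1\leq2L_1\rho_j$. In other words, the singular values $t_i$ of $\Delta/\omega$ satisfy $\sum_it_i\leq2\kappa_j$.

\textit{Step 3: the hop succeeds under a tilted law.} Write the sample as $y=z+W$, and let $e=v_{j+1}-z$. As $\nabla g_{j+1}(z)=0$,
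\[
B_je=\Delta W-\big(\nabla g_{j+1}(z+W)-HW\big).
\]
The law of $y$ is $\mathsf P=\cN(v_j,s^2\Id)$ with $s^2=\omega\rho_j/(25L_1)$. Consider instead
\[
\mathsf Q=\cN\big(z,\ s^2(\Id+\Delta^2/\omega^2)^{-1}\big).
\]
Using $t^2/(1+t^2)\leq t/2$, we find
\[
\EE_{\mathsf Q}\Vert\Delta W\Vert^2=s^2\omega^2\sum_i\frac{t_i^2}{1+t_i^2}\leq s^2\omega^2\kappa_j=\Big(\frac{\omega\rho_j}5\Big)^2 .
\]
By \eqref{eq:grad}, the other term has $L^2(\mathsf Q)$ norm at most $\sqrt6L_1s^2\leq\omega\rho_j/10$. Hence $\EE_{\mathsf Q}\Vert B_je\Vert^2\leq(0.3\,\omega\rho_j)^2$, and Markov's inequality gives $\mathsf Q(\Vert B_je\Vert\leq\omega\rho_j/2)\geq1/2$.

\textit{Step 4: the cost of the tilt.} By \eqref{eq:kl}, \eqref{eq:prox} and the inequality $\log(1+t^2)\leq t$,
\[
\KL(\mathsf Q\Vert\mathsf P)\leq\frac{\rho_j^2}{2s^2}+\frac12\sum_i\log(1+t_i^2)\leq\frac{25}2\kappa_j+\kappa_j .
\]
By Lemma \ref{lm:kl}, $\Vert B_je\Vert\leq\omega\rho_j/2$ has probability at least $\frac14e^{-27\kappa_j}$ under $\mathsf P$. In that case $\Vert e\Vert\leq\rho_j/2$, because $B_j\succeq\omega\Id$, and so $\mathcal E_{j+1}$ holds. Moreover, Taylor's formula at $z$ gives
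\begin{equation}\label{eq:value}
g_{j+1}(v_{j+1})-\min g_{j+1}\leq\frac12\langle B_je,e\rangle+\frac12\Vert\Delta\Vert_\infty\Vert e\Vert^2+\frac{L_1}6\Vert e\Vert^3\leq\frac{\omega\rho_j^2}8+\frac{L_1\rho_j^3}3 .
\end{equation}

\textit{Step 5: all the hops.} With probability at least $\prod_{j<M}\frac14e^{-27\kappa_j}\geq4^{-M}e^{-54\kappa_0}$, all the events $\mathcal E_j$ hold and \eqref{eq:value} holds for $j=M-1$. In that case \eqref{eq:prox} gives $\min g_M\leq f_{\min}+\frac23\mu$. The choice of $M$ ensures $L_1\rho_{M-1}^3\leq\mu/2$, so
\[
f(v_M)\leq g_M(v_M)\leq f_{\min}+\Big(\frac23+\frac18+\frac16\Big)\mu<f_{\min}+\mu .
\]
Finally, either $M=1$ or $4^{M-2}<(2\kappa_0)^{2/3}\leq\exp(\kappa_0)$. In both cases $4^M\leq16\exp(\kappa_0)$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
\begin{proof}
By Assumption \ref{ass:gap}, $T_\rho$ satisfies Assumption \ref{ass:T} with the same $r$ and $\varepsilon$ as $T$. By Proposition \ref{prop:hops}, $\PP(T_\rho(y)\in\cG)\geq\frac1{16}e^{-55L_1\rho^3/\mu}$ for every $y\in\BB(x_\ast,\rho)$.

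(a) At every iteration $k\geq K$ we have $\gamma_k\delta_k\leq D^2/(200d)$. By Markov's inequality, a sample lies within $D/10$ of $x_k$, hence in $\BB(x_\ast,\rho)$, with probability at least $1/2$. As $55\cdot1.1^3<74$, Lemma \ref{lm:step} applies with the stated $p$ at each of these iterations. The set $\cG$ is never left, so the conditional failure probabilities multiply.

(b) Here $L_1\rho^3/\mu=d$ and $\rho\leq D$. On $\BB(x_\ast,\rho)$, the density of $\cN(x_0,\frac{D^2}d\Id)$ is at least $(d/(2\pi D^2))^{d/2}e^{-2d}$. This ball contains a cube of volume $(2\rho/\sqrt d)^d$. A sample therefore lies in it with probability at least $e^{-3d}(\rho/D)^d=e^{-3d}(d/\kappa)^{d/3}$, and Lemma \ref{lm:step} applies at $k=0$.

For the last claim, use (b) if $\kappa\geq d$. Otherwise use (a), with $\gamma_0,\delta_0$ chosen so that $K=0$, and note that $d\log(1+\kappa/d)\geq\kappa\log2$.
\end{proof}

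\subsection{Proofs for the lower bound}
\paragraph{Proof of Theorem \ref{th:lower}.}
\begin{proof}
Set $\ell=D/3$ and $a=\mu/\ell^2$. Choose two widths $w_1\leq w_2$, with $w_1\leq\ell/2$, as follows:
\[
w_1=\frac\ell2,\ \ w_2=\frac\ell2\Big(\frac dm\Big)^{1/2}\quad\text{if }m\leq d,\qquad\qquad w_1=w_2=\frac\ell2\Big(\frac dm\Big)^{1/3}\quad\text{if }m>d .
\]
For a unit vector $u$, let $A=w_1^{-2}uu^\top+w_2^{-2}(\Id-uu^\top)$ and $Q_u(x)=\langle A(x-\ell u),x-\ell u\rangle$. With $\psi(t)=(1-t)_+^4$, define the $C^3$ functions
\[
f_0(x)=\frac a2\Vert x\Vert^2,\qquad f_u(x)=f_0(x)-2\mu\,\psi(Q_u(x)).
\]

\textit{Step 1: smoothness.} On $\{Q_u\leq1\}$ we have $|\psi''|\leq12$ and $|\psi'''|\leq24$, and $\xi:=\nabla Q_u$ has norm at most $2/w_1$. The derivative of $\nabla^2(\psi\circ Q_u)$ along a unit vector $v$ is
\[
\psi'''\langle\xi,v\rangle\xi\xi^\top+2\psi''\big(Av\,\xi^\top+\xi(Av)^\top+\langle\xi,v\rangle A\big).
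\]
Its Schatten $q$-norm is at most $288/w_1^3+48\Vert A\Vert_q/w_1$, and $\Vert A\Vert_q\leq w_1^{-2}+d^{1/q}w_2^{-2}$. Hence $f_u$ satisfies \eqref{eq:Lq} with the constant
\[
\frac\mu{w_1^3}\Big(672+96\,d^{1/q}\frac{w_1^2}{w_2^2}\Big).
\]
For $q=1$, this is at most $6144\,m\mu/\ell^3=L_1$ in both cases. For $m\leq d$, it is at most the stated $L_q$.

\textit{Step 2: the landscape.} Write $x=tu+x^\perp$ with $x^\perp\perp u$. The gradient in $x^\perp$ is $(a-4\mu\psi'/w_2^2)x^\perp$, and $\psi'\leq0$. All critical points therefore lie on $\RR u$. On this axis the Hessian is block diagonal, and its transverse block is at least $a\Id$.

Let $\phi(t)=f_u(tu)$ and $s=(t-\ell)/w_1$. Then $\phi'(t)=at+16\mu s(1-s^2)_+^3/w_1$. Apart from $t=0$, the zeros of $\phi'$ have $s=-\tau$ with $\tau\in(0,1)$, and they are the zeros of
\[
\chi(\tau)=\log\frac{16\mu\,\tau(1-\tau^2)^3}{aw_1(\ell-w_1\tau)} .
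\]
We have $\chi''\leq-\tau^{-2}+w_1^2/(\ell-w_1\tau)^2<0$, and $\chi\to-\infty$ at both ends. Since $\phi(\ell)=-\frac32\mu<0<\phi(\ell-w_1)$, the derivative $\phi'$ is negative somewhere in between, and there $\chi>0$. So $\chi$ has exactly two zeros, both simple.

Consequently $f_u$ has three critical points: the local minimizer $0$ with value $0$, a saddle with positive value, and the global minimizer $x_\ast$, for which $f_{\min}\leq-\frac32\mu$ and $\Vert x_\ast\Vert\leq\ell$. If $f_u(x)\leq0$, then $\frac a2\Vert x\Vert^2\leq2\mu$, so $\Vert x\Vert\leq2\ell$ and $\Vert x-x_\ast\Vert\leq D$. Thus $f_u\in\mathcal F(d,L_1,D,\mu)$.

At $x_\ast$ we have $(1-s^2)^4\geq3/4$, which forces $s^2<1/7$. Hence $\phi''=a+16\mu(1-s^2)^2(1-7s^2)/w_1^2\geq a$ there, and $\nabla^2f_u(x_\ast)\succeq a\Id=9\mu D^{-2}\Id$.

\textit{Step 3: the bump is hard to find.} The closed set $\{Q_u\leq1\}$ lies in $\{t\geq\ell/2,\ \Vert x^\perp\Vert\leq w_2\}$. It is thus contained in the cone with apex $0$, axis $u$ and half-angle $\beta$, where
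\[
\sin^2\beta=\Big(1+\frac{\ell^2}{4w_2^2}\Big)^{-1}\leq\Big(1+\frac md\Big)^{-2/3}
\]
in both cases. Let $u$ be uniform on the sphere and let $v$ be a fixed unit vector. The variable $1-\langle u,v\rangle^2$ has a density $c\,t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. For $x\in(0,1)$,
\[
\PP\big(1-\langle u,v\rangle^2\leq x\big)=x^{(d-1)/2}\int_0^1c\,t^{(d-3)/2}(1-xt)^{-1/2}\,dt\leq x^{(d-1)/2}.
\]
A fixed line through $0$ therefore meets $\{Q_u\leq1\}$ with probability at most $\sin^{d-1}\beta\leq(1+m/d)^{-(d-1)/3}$.

Fix the random seed of the algorithm and run it on $f_0$. This produces queries $y_1,\ldots,y_n$ and an output $y_{n+1}$, none of which depends on $u$. The gradient trajectories of $f_0$ from $y_i$ stay in $\RR y_i$. Suppose that none of the sets $\RR y_1,\ldots,\RR y_{n+1}$ meets $\{Q_u\leq1\}$. Then $f_u=f_0$ near each of them, so the run on $f_u$ is identical, and $f_u(y_{n+1})\geq0>f_{\min}+\mu$. A union bound, followed by averaging over the seed, gives the stated estimate on average over $u$. It therefore holds for some $u$.
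\end{proof}

\paragraph{Proof of Corollary \ref{cor:minimax}.}
\begin{proof}
For the upper bounds, run one iteration as in Theorem \ref{th:main}, with the gradient flow as $T$. Return the best of the points $z_i$, so that no knowledge of $\bar\delta(p)$ is needed. Each call to $T_\rho$ costs $O(\log(2+\min\{\kappa,d\}))$ queries, which is absorbed in the exponent. In case (b), use $L_1=d^{1-1/q}L_q$.

For the lower bound in (a), Theorem \ref{th:lower} and the concavity of the logarithm give
\[
\log(2n^\ast+2)\geq\frac{d-1}3\log\Big(1+\frac\kappa{C_\ast d}\Big)\geq\frac d{6C_\ast}\log\Big(1+\frac\kappa d\Big).
\]
Since $d\log(1+\kappa/d)\geq\log(1+\kappa)$, the additive constants are absorbed when $\kappa$ is large.

For (b), take $m=d^{1-1/q}$ in Theorem \ref{th:lower}. The hard instances then satisfy \eqref{eq:Lq} with the constant $C_\ast\mu/D^3\leq L_q$, and $2n^\ast+2\geq(1+m/d)^{(d-1)/3}\geq e^{m/9}$.
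\end{proof}

\end{document}
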